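# SIMULATED ANNEALING WITH RARE TRANSITIONS: A PROOF BY COUNTING VISITS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of Catoni's theorem on the convergence exponent of generalised simulated annealing with a piecewise constant temperature sequence. The hypothesis is the original large deviation assumption on the transition matrix, with neither reversibility nor aperiodicity. A pigeonhole inequality replaces the graph formulas, the recursive construction of cycles and the localisation of trajectories. As a complement, we derive from the same lemmas Catoni's theorem on the three critical depths at constant temperature.

RECUIT SIMULÉ À TRANSITIONS RARES : UNE PREUVE PAR COMPTAGE DES VISITES. Nous donnons une preuve courte et autonome du théorème de Catoni sur l'exposant de convergence du recuit généralisé par paliers. Elle repose sur le principe des tiroirs. Les mêmes lemmes redonnent le théorème des trois profondeurs critiques.

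## INTRODUCTION

With a suitable temperature sequence, $N$ steps of simulated annealing fail with probability roughly $N^{-1/D}$, where $D$ is the difficulty of the energy landscape. This exponent was found by Catoni [4] and extended to non-reversible chains by Trouvé [12]. Cot and Catoni [6] showed that a fixed number of temperatures is enough to approach it. Our subject is Theorem 7.1 of Catoni's notes [5], which gives this result assuming only logarithmic asymptotics for the transitions. It is theorem 3.1 below.

The simplest earlier proof known to us is that of [5]; recent applications such as [8] still rely on [5, 6]. It starts from the graph formulas of Freidlin and Wentzell [7], builds the tree of cycles recursively, and deduces exit and relaxation estimates. It then confines the annealing trajectory by two sequences of energy thresholds and compares it with chains reflected inside cycles.

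We argue differently. A trajectory which avoids the ground states for a long time spends a fixed fraction of that time at a single state. If this state is easy to escape from, that is extremely unlikely. If it is hard to escape from, its energy is high, by the definition of $D$, and Markov's inequality gives the exponent $1/D$. Successive temperatures are then linked by the inequality $\rho\le\rho^\theta$, valid for $\rho\in[0,1]$ and $0<\theta<1$. Sections 1 to 3 contain the whole proof, including the existence of the constants in the statement. They assume only the first properties of finite Markov chains. Section 4 reproves the other convergence theorem of [5], Theorem 5.1, and is not needed for the annealing result.

Several ingredients are borrowed, and are proved again here. Lemma 1.1 is classical [1, Chapter 2]; Betz and Le Roux [2] used it to study non-reversible metastable chains without graphs. Lemma 2.1 is the state reduction of [9, 11]. Cycles are described as balls for a barrier function in [5, Section 4.8], and the ultrametric behaviour of capacities of reversible chains appears in [3]. From [5] we also take inequality (7), the idea of weighting the starting point of a stage by the estimate from the previous stage, and the arguments with two copies in section 4. Neglecting a set of small invariant mass is also the principle behind the use of weak Poincaré inequalities in annealing (see [10]). The contribution of this note is the derivation of the exponent from the counting inequality (6), together with a direct route to the only property of cycles that it requires.

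## 1. Visits of an irreducible Markov chain

Let $E$ be a set with $m\ge2$ elements and $p$ an irreducible Markov matrix on $E$, with invariant distribution $\mu$. Write $P_x$ and $\mathbb E_x$ for the law and expectation of the chain $(X_n)$ started at $x$. For a non-empty set $B\subset E$, put $\overline B=E\setminus B$ and

$$\tau(B)=\inf\{n\ge0: X_n\in B\},\qquad \tau^+(x)=\inf\{n\ge1:X_n=x\}.$$

We identify a state with the corresponding one point set. The *escape probability* from $y\notin B$ to $B$ is

$$q(y,B)=P_y\big(\tau(B)<\tau^+(y)\big)>0 .$$

The successive excursions from $y$ are independent, and each meets $B$ with probability $q(y,B)$. So the number $L(y,B)$ of visits to $y$ before $\tau(B)$, time $0$ included, satisfies

$$P_x\big(L(y,B)>j\big)\le\big(1-q(y,B)\big)^j,\qquad j\in\mathbb N, \tag{1}$$

with equality when $x=y$. Since $\tau(B)=\sum_{y\notin B}L(y,B)$, we obtain

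$$\frac1{q(x,B)}\le \mathbb E_x\tau(B)\le\sum_{y\notin B}\frac1{q(y,B)},\qquad x\notin B. \tag{2}$$

Let $x,y\notin B$ be distinct. If the chain started at $x$ reaches $B$ before $y$, then for some $j\ge0$ its first $j$ excursions from $x$ miss $y$ and the next one meets $B$. Summing over $j$ gives

$$P_x\big(\tau(B)<\tau(y)\big)\le\frac{q(x,B)}{q(x,y)}. \tag{3}$$

**Lemma 1.1 (commute time).** *For $x\ne y$,*

$$\frac1{\mu(x)}=\mathbb E_x\tau^+(x),\qquad \frac1{\mu(x)\,q(x,y)}=\mathbb E_x\tau(y)+\mathbb E_y\tau(x). \tag{4}$$

*Proof:* Let $S\ge1$ be a stopping time with finite mean such that $X_S=x$, and put $g(u)=\mathbb E_x\sum_{n=0}^{S-1}\mathbf 1(X_n=u)$. By the Markov property, $gp(u)=\mathbb E_x\sum_{n=1}^{S}\mathbf 1(X_n=u)=g(u)$. Hence

$$g(u)=\mu(u)\,\mathbb E_xS. \tag{5}$$

For $S=\tau^+(x)$ we have $g(x)=1$. When $S$ is the first visit to $x$ after $\tau(y)$, we have $g(x)=1/q(x,y)$ by (1). These two choices give (4). $\square$

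**Lemma 1.2 (counting visits).** *For any non-empty $B\subset E$, any $x,z\in E$ and any $t\in\mathbb N$,*

$$P_x\big(\tau(B)>t\big)\le\sum_{y\notin B}\min\Big\{m\,\frac{\mu(y)}{\mu(x)},\ \exp\big(-q(y,B)\lfloor t/m\rfloor\big)\Big\}, \tag{6}$$

$$p^t(x,z)\le P_x\big(\tau(B)>t\big)+\frac{\mu(z)}{\min_{b\in B}\mu(b)}. \tag{7}$$

*Proof:* The invariance of $\mu$ gives $p^n(x,y)\le\mu(y)/\mu(x)$ for all $n,x,y$. Applying this after time $\tau(B)$, on the event $\{\tau(B)\le t\}$, proves (7).

If $\tau(B)>t$, some $y\notin B$ occurs at least $(t+1)/m$ times among $X_0,\dots,X_t$, and all these visits precede $\tau(B)$. Fix $y$. The mean number of its occurrences is at most $(t+1)\mu(y)/\mu(x)$, so Markov's inequality bounds the probability of this event by $m\mu(y)/\mu(x)$. The event also implies $L(y,B)>\lfloor t/m\rfloor$, so (1) gives the other bound in (6). $\square$

## 2. Chains with rare transitions

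### 2.1. Exponential orders

We say that a non-negative function $f$, defined for large $\beta$, *has an order* when

$$\operatorname{ord}f=\lim_{\beta\to+\infty}\beta^{-1}\log f(\beta)$$

exists in $\mathbb R\cup\{-\infty\}$. The order of a finite sum is the maximum of the orders, and the order of a product is their sum. If $\operatorname{ord}f$ is finite, then $\operatorname{ord}(1/f)=-\operatorname{ord}f$.

**Definition 2.1.** A family $(p_\beta)_{\beta\ge0}$ of Markov matrices on $E$ has *rare transitions* with rate function $V:E^2\to[0,+\infty]$ if $\operatorname{ord}p_\beta(x,y)=-V(x,y)$ for all $x,y$. The function $V$ is *irreducible* if the oriented graph $\{V<+\infty\}$ is strongly connected.

From now on we fix such a family, with $V$ irreducible. Section 1 applies to $p=p_\beta$ for large $\beta$, and we usually omit the index $\beta$.

**Lemma 2.1.** *For $B'\subset B\ne\emptyset$ and $x\notin B$, the quantities $\mathbb E_x\tau(B)$ and $P_x(X_{\tau(B)}\in B')$ have an order.*

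*Proof:* Extended by $0$ on $B$, each solves a system

$$u=f+pu\ \text{ on }\overline B,\qquad u=0\ \text{ on }B,$$

with $f(x)=1$ or $f(x)=\sum_{b\in B'}p(x,b)$. We show by induction on $|\overline B|$ that the values of $u$ have an order whenever those of $f$ do. This is clear if $\overline B=\emptyset$.

Otherwise take $z\notin B$ and put $s=\sum_{y\ne z}p(z,y)$, which has finite order by irreducibility. Then

$$u(z)=s^{-1}\Big(f(z)+\sum_{y\ne z}p(z,y)u(y)\Big).$$

Substitution gives a system of the same form on $E\setminus\{z\}$, with

$$p'(x,y)=p(x,y)+p(x,z)p(z,y)/s,\qquad f'(x)=f(x)+p(x,z)f(z)/s .$$

These coefficients have an order. The matrix $p'$ is Markov, and its rate function is irreducible (delete $z$ from the connecting paths). By induction $u(y)$ has an order for $y\ne z$, and then so does $u(z)$. $\square$

### 2.2. Virtual energy, depth and cycles

By (4), $1/\mu(x)=1+\sum_yp(x,y)\mathbb E_y\tau(x)$, which has a finite order. Thus all the limits in the next definition exist.

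**Definition 2.2.** The *virtual energy* is $U(x)=-\operatorname{ord}\mu(x)\ge0$. The set of *ground states* is $A=\{U=0\}$; it is non-empty because $\mu$ has mass one. For $\emptyset\ne C\subset E$ put $U(C)=\min_CU$. If $C\ne E$, its *depth* is

$$H(C)=\max_{x\in C}\ \operatorname{ord}\mathbb E_x\tau(\overline C)\ge0 .$$

The set $C$ is a *cycle* if $\operatorname{ord}P_x\big(\tau(\overline C)<\tau(x')\big)<0$ for all distinct $x,x'\in C$.

These are the notions of [5, Sections 4.1, 4.3 and 4.6], where $U$ is written $\tilde U$. We need a single fact about cycles, which is a pointwise form of [5, Proposition 4.11].

**Proposition 2.1.** *If $B\ne\emptyset$ and $y\notin B$, there is a cycle $C$ such that $y\in C\subset\overline B$ and $-\operatorname{ord}q(y,B)\le H(C)$.*

*Proof:* Put $K(x,x')=\operatorname{ord}\big(\mathbb E_x\tau(x')+\mathbb E_{x'}\tau(x)\big)$, so that $K(x,x)=-\infty$. The function $K$ is symmetric. Since $\mathbb E_x\tau(w)\le\mathbb E_x\tau(x')+\mathbb E_{x'}\tau(w)$, it satisfies

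$$K(x,w)\le\max\{K(x,x'),K(x',w)\}. \tag{8}$$

For $x\notin F\ne\emptyset$, the probability $q(x,F)$ lies between the maximum and the sum of the $q(x,w)$, $w\in F$. So (4) gives

$$-\operatorname{ord}q(x,F)=K(x,F)-U(x),\qquad\text{where } K(x,F)=\min_{w\in F}K(x,w). \tag{9}$$

Let $\lambda=K(y,B)$ and $C=\{x:K(y,x)<\lambda\}$. Then $y\in C\subset\overline B$, and (8) shows that

$$K(x,x')<\lambda\le K(x,\overline C),\qquad x,x'\in C .$$

For distinct $x,x'\in C$, (3) and (9) give

$$\operatorname{ord}P_x\big(\tau(\overline C)<\tau(x')\big)\le K(x,x')-K(x,\overline C)<0,$$

so $C$ is a cycle. Finally, by (2) and (9),

$$H(C)\ge K(y,\overline C)-U(y)\ge\lambda-U(y)=-\operatorname{ord}q(y,B).\qquad\square$$

## 3. Simulated annealing

### 3.1. The algorithm and its constants

Given inverse temperatures $\beta_1^N,\dots,\beta_N^N$, the annealing chain makes its $n$th step with the matrix $p_{\beta^N_n}$. Let $P^N_x$ be its law when it starts at $x$. We assume in this section that $A\ne E$, since otherwise the algorithm cannot fail. The *first critical depth* and the *difficulty* are

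$$H_1=\max_C H(C),\qquad D=\max_C\frac{H(C)}{U(C)},$$

where $C$ ranges over the cycles with $U(C)>0$.

For $y\notin A$ put $h(y)=-\operatorname{ord}q(y,A)$. The cycle given by proposition 2.1 for $B=A$ satisfies $0<U(C)\le U(y)$. Therefore

$$h(y)\le H_1\quad\text{and}\quad h(y)\le D\,U(y),\qquad y\notin A. \tag{10}$$

### 3.2. The convergence exponent

**Theorem 3.1** (Catoni [5, Theorem 7.1]). *Let $\overline H>H_1$, $0<\underline D<D$ and $0<\eta<\overline H/\underline D$, and let $r\ge1$ be an integer. Take*

$$\beta_n^N=\frac1{\overline H}\,\log\Big(\frac Nr\Big)\Big(\frac{\overline H}{\underline D\,\eta}\Big)^{\frac1r\left\lfloor\frac{(n-1)r}N\right\rfloor},\qquad1\le n\le N .$$

*Then, for every $x\in E$,*

$$\liminf_{N\to+\infty}-\frac1{\log N}\log P^N_x\big(U(X_N)\ge\eta\big)\ \ge\ \frac1D\Big(\frac{\underline D\,\eta}{\overline H}\Big)^{1/r}.$$

*Proof:* Put $\theta=(\underline D\eta/\overline H)^{1/r}\in(0,1)$ and $b_k=\theta^{-k}/\overline H$. The schedule consists of stages $k=0,\dots,r-1$. Stage $k$ has inverse temperature $b_k\log(N/r)$ and length $t_k$, with $|t_k-N/r|<1$. At this temperature, a quantity of finite order $c$ equals $N^{b_kc+o(1)}$.

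*One stage.* Let $\rho_k(z)$ be the value of $P_z(\tau(A)>t_k)$ at the temperature of stage $k$. By (6),

$$\rho_k(z)\le\sum_{y\notin A}\min\Big\{N^{b_kU(z)-b_kU(y)+o(1)},\ \exp\big(-N^{1-b_kh(y)+o(1)}\big)\Big\}.$$

A term with $b_kh(y)<1$ decays faster than every power of $N$. In any other term, $b_kU(y)\ge1/D$ by (10). Hence

$$\rho_k(z)\le N^{b_kU(z)-1/D+o(1)}. \tag{11}$$

For $k=0$ all the terms are of the first kind, because $b_0h(y)\le H_1/\overline H<1$.

*From one stage to the next.* Let $\nu_k$ be the law of the annealing chain at the start of stage $k$, and $\nu_r$ the law of $X_N$. The probability of missing $A$ throughout stage $k$ is $\delta_k=\sum_z\nu_k(z)\rho_k(z)$. Integrating (7), with $B=A$, against $\nu_k$ gives

$$\nu_{k+1}(z)\le\delta_k+N^{-b_kU(z)+o(1)}. \tag{12}$$

Let $k<r-1$. Since $\rho_{k+1}\le1$ and $\theta b_{k+1}=b_k$, (11) gives

$$\rho_{k+1}(z)\le\rho_{k+1}(z)^\theta\le N^{b_kU(z)-\theta/D+o(1)}.$$

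Multiply (12) by $\rho_{k+1}(z)$ and sum over $z$. The energies cancel, leaving

$$\delta_{k+1}\le m\,\delta_k+N^{-\theta/D+o(1)}.$$

As $\delta_0$ decays faster than every power of $N$ and $r$ is fixed, we get $\delta_{r-1}\le N^{-\theta/D+o(1)}$.

Finally, $b_{r-1}\eta=\theta/\underline D>\theta/D$. Summing (12) for $k=r-1$ over $\{U\ge\eta\}$ therefore yields

$$P^N_x\big(U(X_N)\ge\eta\big)\le m\,\delta_{r-1}+N^{-b_{r-1}\eta+o(1)}\le N^{-\theta/D+o(1)}.\qquad\square$$

## 4. Complement: the critical depths at constant temperature

### 4.1. Hitting times

We return to the homogeneous chain. Throughout this section $\gamma\ge0$ and $n=\lfloor e^{\gamma\beta}\rfloor$. A quantity is *exponentially small* if it is at most $e^{-c\beta}$ for some $c>0$ and all large $\beta$. For $\emptyset\ne B\subsetneq E$, (2) and (9) give

$$H(\overline B)=\max_{y\notin B}\big(-\operatorname{ord}q(y,B)\big)=\max_{y\notin B}\big(K(y,B)-U(y)\big). \tag{13}$$

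**Lemma 4.1.** *If $\gamma>H(\overline B)$, then $P_x(\tau(B)>n)$ has order $-\infty$ for every $x$. If $\gamma<H(\overline B)$, then $P_x(\tau(B)\le n)$ is exponentially small for some $x$.*

*Proof:* The first claim follows from (13) and the second bound in (6). For the second claim, let $x$ attain the maximum in (13). To reach $B$ by time $n$, one of the first $n$ excursions from $x$ must meet $B$. This has probability at most $n\,q(x,B)$. $\square$

### 4.2. The three critical depths

Depth is non-decreasing for inclusion, so (10) and (13) show that $H_1=H(\overline A)$. When $A=E$ we put $H_1=0$. Fix $z\in A$ and put $H_2=H(E\setminus\{z\})$.

Now consider two independent copies of the chain, and let $\Delta$ be the diagonal of $E^2$. There are two cases.

- If the graph $\{V<+\infty\}$ is aperiodic, the pair has an irreducible rate function. Its invariant distribution is $\mu\otimes\mu$, so its virtual energy is $U(x)+U(y)$. We let $H_3$ be the depth of $E^2\setminus\Delta$.
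- If this graph is periodic, copies started in different periodic classes can meet only after a jump of infinite cost. Then $P(\tau(\Delta)\le n)\le2n\sum_{V(u,v)=+\infty}p(u,v)$, which has order $-\infty$ for every $\gamma$. Accordingly $H_3=+\infty$.

In both cases lemma 4.1 holds for the pair and the set $\Delta$, with threshold $H_3$.

**Theorem 4.1** (Catoni [5, Theorem 5.1]).

1. *If $\gamma>H_1$, then $\liminf_\beta-\beta^{-1}\log p^n(x,y)\ge U(y)$ for all $x,y$. If $\gamma<H_1$, then $P_x(X_n\in A)$ is exponentially small for some $x$.*
2. *If $\gamma>H_2$, then $P_x(\tau(z)>n)$ has order $-\infty$ for all $x$. If $\gamma<H_2$, then $P_x(\tau(z)\le n)$ is exponentially small for some $x$.*
3. *If $\gamma>H_3$, then $\operatorname{ord}p^n(x,y)=-U(y)$ for all $x,y$. If $\gamma<H_3$, then $\limsup_\beta-\beta^{-1}\log p^n(x,z)>0$ for some $x$.*
4. *The value $H_2$ does not depend on $z\in A$. We have $H_1\le H_2\le H_3$, and both inequalities can be strict.*
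5. *If the graph $\{V=0\}$ has an aperiodic component in $A$, then $H_2=H_3$. If $A$ has one point, then $H_1=H_2=H_3$.*

*Remark:* The first hypothesis of part 5 means that some ground state lies on closed paths of null cost of every sufficiently large length. As in [5, Proposition 5.2], a loop $(x,x)$ counts for the period only when $V(x,x)=0$.

*Proof:* Part 2 is lemma 4.1. Part 1 is lemma 4.1 combined with (7).

*Part 3.* Making the two copies move together once they have met gives

$$|p^n(x,y)-p^n(x',y)|\le P_{(x,x')}\big(\tau(\Delta)>n\big).$$

If $\gamma>H_3$, averaging over $x'$ with respect to $\mu$ shows that $|p^n(x,y)-\mu(y)|$ has order $-\infty$. If $\gamma<H_3$, there are $x,x'$ and $c>0$ such that, for large $\beta$,

$$p^n(x,z)\,p^n(x',z)\le P_{(x,x')}\big(\tau(\Delta)\le n\big)\le e^{-c\beta}.$$

One of the two factors is then at most $e^{-c\beta/2}$ for an unbounded set of values of $\beta$.

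*Part 4.* By (13), $K(y,z)\le U(y)+H_2$ for all $y$. For $z'\in A$, (8) then gives $K(y,z')\le U(y)+H_2$, so $H(E\setminus\{z'\})\le H(E\setminus\{z\})$. Exchanging $z$ and $z'$ gives equality. Next, $H_1\le H_2$ by inclusion. If we had $H_3<\gamma<H_2$, part 3 with $y=z$ would contradict part 2. Hence $H_2\le H_3$.

Call $U(u)+V(u,v)$ the *height* of the arrow $(u,v)$. For $u\ne v$ we have $q(u,v)\ge p(u,v)$. So (8) and (9) give

$$K(x,y)\le\text{the largest height on any given path from }x\text{ to }y. \tag{14}$$

For strict inequalities, take the random walk on $\{1,\dots,5\}$ with symmetric edge weights $c_{12}=c_{45}=1$, $c_{23}=c_{34}=e^{-\beta}$ and $c_{11}=e^{-2\beta}$. Here $U=(0,0,1,0,0)$, and $H_1=0$ because state $3$ is left in one step. With $z=1$, (14) and $q(4,1)\le e^{-\beta}$ give $H_2=1$. Two copies of opposite parity cannot meet before one of them uses the loop at $1$, so $H_3\ge2$.

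*Part 5.* We use two kinds of paths. First, every state $u$ has an arrow $(u,v)$ of null cost, since the rows of $p$ sum to one. Along such an arrow $U$ does not increase, since $\mu(v)\ge\mu(u)p(u,v)$.

Second, every $x\ne z$ is joined to $z$ by a path with heights at most $K(x,z)$, hence at most $U(x)+H_2$. We call it a *low path*. To see that it exists, let $R$ be the set of states reachable from $x$, including $x$, by arrows of height at most $K(x,z)$. Suppose $z\notin R$. By (5), an excursion from $x$ uses the arrow $(u,v)$ on average $\mu(u)p(u,v)/\mu(x)$ times. Therefore

$$\mu(x)\,q(x,z)\le\sum_{u\in R,\ v\notin R}\mu(u)p(u,v).$$

The left side has order $-K(x,z)$ and the right side has a strictly smaller order, which is a contradiction.

Now choose $z$ in the aperiodic component. The graph $\{V<+\infty\}$ is then aperiodic too. We lead any pair $(x,y)\notin\Delta$ to $(z,z)$ in two phases.

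- The first copy follows a low path to $z$, while the second follows arrows of null cost.
- The second copy follows a low path to $z$ and then a long closed path of null cost. Meanwhile the first follows a closed path of null cost at $z$ of the same total length.

The heights of the two copies add, and their sum never exceeds $U(x)+U(y)+H_2$. Applying (14) and (13) to the pair gives $H_3\le H_2$.

Finally, if $A=\{z\}$, then $H_1=H(\overline A)=H_2$. An arrow of null cost from $z$ must end at $z$, so the aperiodicity hypothesis holds and $H_2=H_3$. $\square$
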